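# A parabolic time step threshold for the implicit box scheme for smooth gas flow in pipeline networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The implicit box scheme of Kolb, Lang and Bales is used with a lower bound on the time step that is proportional to $\Delta x$. We ask how small the time step may really be. For smooth subsonic isothermal flow with non-vanishing flux on a network with compressors, we prove convergence under the weaker condition $\Delta t\ge C\Delta x^2$, which permits second order accuracy in $\Delta x$. In general this condition cannot be dropped, because sawtooth modes escape friction and can be amplified at the nodes. We determine the critical constant for a single pipe and for trees with rationally independent reciprocal pipe lengths. For stationary flow through one pipe with prescribed inlet pressure and outlet flux, the scheme diverges below the threshold even from exact initial data.

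## 1 Introduction

Kolb, Lang and Bales [7, 8] base their optimization of gas networks on a fully implicit box scheme. For scalar balance laws they prove convergence to the entropy solution if $\Delta t\ge\Delta x/(2\lambda_{min})$, where $\lambda_{min}$ is the smallest characteristic speed. This *inverse CFL condition* has since been stated as a requirement for systems as well [4, 5]. It is wasteful for smooth flows. The scheme has second order in space and first order in time, so one would like to take $\Delta t\sim\Delta x^2$. A von Neumann analysis without boundaries gives no restriction at all.

We show that the true restriction for smooth subsonic flow is parabolic. On every network of the kind described in section 3, the nonlinear scheme converges with error $O(\Delta t)$ if $\Delta t\ge C\Delta x^2$ (section 5). The constant is governed by an eigenvalue problem for an ordinary differential equation in which the friction term does not appear. If this problem has an eigenvalue too far to the right, then perturbations as small as any power of $\Delta x$ become of order one within $O(\log(1/\Delta x))$ steps (section 6). The two bounds coincide for a single pipe, and for trees with almost all pipe lengths (section 7).

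The result is most explicit for stationary flow through a pipe with $J$ cells, prescribed inlet pressure and prescribed outlet flux. Let $0<M_0<M_1<1/2$ be the Mach numbers at the two ends. As $J\to\infty$, convergence and divergence are separated by a critical time step $\Delta t^*$ with

$$\frac{M_0+M_1}{4J}\ \le\ \frac{c\,\Delta t^*}{\Delta x}\ \le\ \frac1{4J}\log\frac1{1-2M_1}. \tag{1}$$

The inverse CFL condition asks for a Courant number above $1/2$ instead.

Energy estimates for the time-centred box scheme for linear systems go back to Thomée [11]. Beam, Warming and Yee [1] and Trefethen [12] studied instabilities of linear schemes with two boundaries, and the explanation by repeated reflection of parasitic waves is Trefethen's. We have not found a threshold of order $\Delta x^2$ for the box scheme, or a proof of convergence for gas networks in this range, in the literature. Our weights adapt those of Coron, Bastin and d'Andréa-Novel [2], and the use of correctors for the nonlinear problem is due to Strang [10]. Section 7.1 borrows from Doyle's structured singular value [3] and from Silkowski's criterion for difference equations, see [6, Chapter 9].

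## 2 Task definition

We fix a network, its controls and a smooth flow. As in [7], every pipe is divided into the same number $J$ of cells. We write

$$h=1/J,\qquad \tau=\Delta t,\qquad \theta=\tau/h^2,$$

and take $J$ even. The task is to find the values of $\theta$ for which the discrete equations have solutions close to the flow as the grid is refined. We consider the nonlinear discrete equations, before any piecewise linearization. Shocks are excluded.

## 3 Model

A pipe of length $L$ is rescaled to $x\in[0,1]$. The density $\rho$ and the mass flux $m=\rho v$ satisfy

$$\rho_t+\frac1L m_x=0,\qquad m_t+\frac1L\Big(\frac{m^2}\rho+c^2\rho\Big)_x=-\kappa(m)\frac{m|m|}{\rho}.$$

The speed of sound $c$ is the same in all pipes. The friction coefficient $\kappa>0$ is smooth for $m\neq0$, as it is for Colebrook's formula. There are four kinds of nodes:

- a *source*, at one pipe end, with prescribed pressure;
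- a *sink*, at one pipe end, with prescribed flux;
- a *junction*, with equal pressures and conservation of mass;
- a *compressor* between two pipes, with prescribed power, which is proportional to $q_{in}((p_{out}/p_{in})^{(\gamma-1)/\gamma}-1)$ with $\gamma>1$, and with fuel consumption proportional to the power [7, (8)–(10)].

We collect all pipes in one vector $u\in\mathbb R^d$ and write

$$u_t+f(u)_x=g(u),\qquad \mathcal B(t,u(0,t),u(1,t))=0\in\mathbb R^d .$$

**Standing assumption:** The boundary data and controls are smooth, and $\bar u\in C^\infty([0,1]\times[0,T])$ is a solution with $\rho>0$ and $0<|v|<c$. At compressors, $q_{in}>0$ and $p_{out}\ge p_{in}$.

Let $A(x,t)=f'(\bar u)$, and let $B(t)y=B_0(t)y(0)+B_1(t)y(1)$ be the linearization of $\mathcal B$ at $\bar u$. Each pipe carries two waves, with speeds $\lambda_k=(v\pm c)/L$ and right eigenvectors $r_k=(1,v\pm c)^T$. The dual row vectors are $l_k$, and $a_k=l_ky$ is the amplitude of wave $k$.

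The pipe end at which wave $k$ enters is also labelled $k$. The other wave and the other end of the same pipe are labelled $\bar k$. At the end $k$ we set $a_k^{in}=a_k$ and $a_k^{out}=a_{\bar k}$. There the perturbation of the density is $a_k^{in}+a_k^{out}$, and the perturbation of the flux into the pipe is $L(|\lambda_k|a_k^{in}-|\lambda_{\bar k}|a_k^{out})$. So the linearized conditions at a junction read

$$a_k^{in}+a_k^{out}=a_*\ \text{ for all its ends},\qquad \sum_k\alpha_ka_k^{in}=a_*,\qquad\text{with constants }\alpha_k>0. \tag{2}$$

If $a^{out}=0$, the two perturbations have the same sign at each end. Then $By=0$ forces $a^{in}=0$. This is immediate at sources, sinks and junctions. At a compressor both fluxes change by the same amount, and the power would change with the same sign. Hence

$$By=0\iff a^{in}=K(t)\,a^{out},$$

where the real matrix $K$ is smooth in $t$ and has one diagonal block for each node.

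## 4 Discretization

Let $x_j=jh$ and $t_n=n\tau\le T$. We use

$$(Ww)_j=\tfrac12(w_{j-1}+w_j),\qquad(\partial_hw)_j=(w_j-w_{j-1})/h,\qquad\delta w^n=w^n-w^{n-1}.$$

The scheme of [7] is

$$\tau^{-1}W\delta u^n+\partial_hf(u^n)=Wg(u^n),\qquad\mathcal B(t_n,u^n_0,u^n_J)=0. \tag{3}$$

By Taylor's formula, $\bar u$ leaves in the first equation the residual

$$F_h=\tau\psi_1+h^2\psi_2+O(\tau^2+h^4),\qquad\psi_1=-\tfrac12\bar u_{tt},\quad\psi_2=-\tfrac1{12}f(\bar u)_{xxx}, \tag{4}$$

evaluated at the cell midpoints. Cell quantities are regarded as step functions. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and scalar product of $L^2(0,1)$, and $\|y\|_*^2=\|y\|^2+|y(0)|^2+|y(1)|^2$.

### The sawtooth problem

As motivation, insert $w_j^n=z^{-n}(-1)^jy(x_j)$ into the linearization of (3). On such functions, averages and differences exchange their roles. To leading order we obtain $(1-z)y'+4\theta Ay=0$, and the friction term drops out. With $\sigma=4\theta/(1-z)$, the mode grows if and only if $\operatorname{Re}\sigma>2\theta$.

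For fixed $t$ we therefore consider

$$y'+\sigma A(x,t)\,y=0,\qquad B(t)y=0. \tag{5}$$

Let $Q(\sigma,t)$ be the matrix that maps the initial value $y(0)$ of a solution of the differential equation to $B(t)y$. The eigenvalues of (5) are the zeros of the entire function $\det Q(\cdot,t)$. We set

$$\omega(t)=\sup\{\operatorname{Re}\sigma:\ \sigma\text{ is an eigenvalue of (5)}\}.$$

In terms of the amplitudes, the differential equation is

$$a_k'+\sigma\lambda_ka_k+\operatorname{sgn}(\lambda_k)\frac{v_x}{2c}(a_k+a_{\bar k})=0. \tag{6}$$

If the term with $a_{\bar k}$ is omitted, wave $k$ is multiplied on its way through the pipe by

$$E_k(\sigma)=\exp\Big(-\sigma\int_0^1|\lambda_k|\,dx-\frac{M_1-M_0}2\Big),$$

where $M_0,M_1$ are the values of $v/c$ at $x=0,1$. Let $\Pi(\sigma)$ be the matrix with entries $E_k(\sigma)$ at the positions $(\bar k,k)$ and zeros elsewhere. We define

$$\omega_\infty(t)=\inf\{s\in\mathbb R:\ \|D\,\Pi(s)KD^{-1}\|_2<1\text{ for some positive diagonal matrix }D\}.$$

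The inequality persists when $s$ is increased. For large $s$ it holds with $D=I$, uniformly in $t$.

## 5 Stability analysis and convergence results

In this section $\theta_0>0$ is fixed such that

$$2\theta_0>\max\{\omega(t),\omega_\infty(t)\}\qquad\text{for all }t\in[0,T]. \tag{7}$$

The constants $C$ and $c_0>0$ do not depend on the grid.

### Auxiliary estimates

**Lemma 1:** There are $s\in(0,2\theta_0)$ and smooth real matrices $S=S^T>0$ and $N=-N^T$, depending on $(x,t)$, such that $H=SA$ is symmetric and

$$H_x=2s\,A^TSA+\Gamma,\qquad\Gamma=NA-A^TN,$$

$$[y^*Hy]_0^1\ge c_0\big(|y(0)|^2+|y(1)|^2\big)-C|By|^2 .$$

*Proof:* The inequality $D^2-(\Pi K)^TD^2\,\Pi K>0$ is linear in $D^2$ and open in $(s,t)$. By a partition of unity it holds at $s=2\theta_0$ with a smooth $D(t)$. By compactness it then holds for all $t$ at some $s\in(0,2\theta_0)$.

Define $p_k>0$ by $\operatorname{sgn}(\lambda_k)\,\partial_xp_k=(2s|\lambda_k|+v_x/c)\,p_k$, with $p_k=D_{\bar k}^2$ at the end $\bar k$. At the end $k$ we then have $p_k=E_k(s)^2D_{\bar k}^2$. Put $S=\sum_kp_k|\lambda_k|^{-1}l_k^Tl_k$. Then $H=\sum_k\operatorname{sgn}(\lambda_k)p_k\,l_k^Tl_k$, and

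$$[y^*Hy]_0^1=|Da^{out}|^2-|D\,\Pi(s)a^{in}|^2 .$$

Since $a^{in}=Ka^{out}+O(|By|)$, the boundary inequality follows.

From $(\partial_xl_k)r_k=-\operatorname{sgn}(\lambda_k)v_x/(2c)$ we get $r_k^TH_xr_k=2s|\lambda_k|p_k=2s\,r_k^TA^TSAr_k$. Thus the symmetric matrix $\Gamma=H_x-2sA^TSA$ couples only the waves $k$ and $\bar k$. It equals $NA-A^TN$ for

$$N=\sum_k\frac{r_k^T\Gamma r_{\bar k}}{\lambda_{\bar k}-\lambda_k}\,l_k^Tl_{\bar k}.\qquad\square$$

**Lemma 2:** For $t\in[0,T]$, $\operatorname{Re}\sigma\ge2\theta_0$ and $y\in H^1(0,1)$,

$$\|y\|_*\le C\big(\|y'+\sigma Ay\|+|By|\big).$$

*Proof:* Let $\phi=y'+\sigma Ay$ and $X=\operatorname{Re}\sigma\,\|y\|^2+\|y\|_*^2$. Integration of $(y^*Hy)'$ gives

$$[y^*Hy]_0^1+2(\operatorname{Re}\sigma-s)\int y^*A^TSAy=\int y^*\Gamma y+2\operatorname{Re}\int y^*H\phi .$$

Hence $X\le C(|\int y^*\Gamma y|+\|\phi\|^2+|By|^2)$. If $\operatorname{Re}\sigma$ is large, the integral can be absorbed.

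Next we integrate $(y^*Ny)'$ and use $\sigma NA+\bar\sigma A^TN=\operatorname{Re}\sigma\,(NA+A^TN)+i\operatorname{Im}\sigma\,\Gamma$. This gives

$$|\operatorname{Im}\sigma|\,\Big|\int y^*\Gamma y\Big|\le C(X+\|\phi\|^2).$$

So the integral can also be absorbed if $|\operatorname{Im}\sigma|$ is large. The remaining pairs $(\sigma,t)$ lie in a compact set on which $Q$ is invertible by (7). There the claim follows by variation of constants. $\square$

*Remark:* The argument for large $\operatorname{Re}\sigma$ uses only the bound on $\omega_\infty$. Therefore $\omega$ is bounded above and $\det Q(\cdot,t)\not\equiv0$. In particular, **a number $\theta_0$ satisfying (7) always exists.**

### Stability properties

For grid functions with $w^0=0$, the linearized scheme is $\mathcal Lw=(F,b)$, where

$$\tau^{-1}W\delta w^n+\partial_h(Aw^n)-W(g'(\bar u)w^n)=F^n,\qquad B(t_n)w^n=b^n .$$

We use the norms $\|(F,b)\|^2=\sum_n\tau(\|F^n\|^2+|b^n|^2)$ and

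$$|||w|||^2=\max_n\|Ww^n\|^2+\sum_n\tau\,\mathcal D^n,\qquad\mathcal D^n=|w_0^n|^2+|w_J^n|^2+\tau\|\partial_hw^n\|^2 .$$

**Proposition 1 (stability):** There is $\tau_0>0$ such that $\mathcal L$ is invertible for $\theta_0h^2\le\tau\le\tau_0$, and $|||w|||\le C\|\mathcal Lw\|$.

*Proof:* The linear system is square, so it suffices to prove the estimate. Put $U=Ww$, $Z=\partial_hw$ and

$$R_n^2=\sum_{\ell\le n}\tau\big(\|U^\ell\|^2+\|F^\ell\|^2+|b^\ell|^2\big).$$

*Step 1: energy estimate.* With coefficients taken at the cell midpoints, the scheme reads

$$\tau^{-1}\delta U+AZ=G,\qquad|G|\le|F|+C(|U|+h|Z|). \tag{8}$$

We multiply by $2U^TS$. Since $w_j=U+\frac h2Z$ and $w_{j-1}=U-\frac h2Z$, we have

$$2\tau^{-1}U^TS\,\delta U=\tau^{-1}\delta(U^TSU)+\tau(AZ-G)^TS(AZ-G)+O(|U^{n-1}|^2),$$

$$2U^THZ=\partial_h(w^THw)-\tfrac{h^2}4Z^TH_xZ+O(|U|^2+h^3|Z|^2).$$

By Lemma 1, the leading terms in $Z$ add up to

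$$\tau\Big(1-\frac s{2\theta}\Big)Z^TA^TSAZ-\frac{h^2}4Z^T\Gamma Z,\qquad\text{where}\quad 1-\frac s{2\theta}\ge1-\frac s{2\theta_0}>0 .$$

Because $h\le C\sqrt\tau$, the terms $|U||G|$, $\tau|Z||G|$ and $h^3|Z|^2$ are bounded, for small $\tau$, by a small multiple of $\tau|Z|^2$ plus $C(|U|^2+|F|^2)$. Summation over cells and time steps yields

$$\|U^n\|^2+\sum_{\ell\le n}\tau\mathcal D^\ell\le CR_n^2+C|\Sigma_n|,\qquad\Sigma_n=\sum_{\ell\le n}\tau\,\frac{h^2}4(Z^\ell,\Gamma Z^\ell). \tag{9}$$

Once $\Sigma_n$ is absorbed on the left, Gronwall's lemma finishes the proof. Since $|\Sigma_n|\le C\theta^{-1}\sum\tau\mathcal D^\ell$, this is possible if $\theta$ exceeds some constant $\Theta$. From now on let $\theta_0\le\theta\le\Theta$.

*Step 2: the sawtooth variable.* Let $y^n$ be the continuous piecewise linear function with nodal values $(-1)^jw_j^n$. On cell $j$,

$$y_x=(-1)^j\tfrac2hU,\qquad Wy=(-1)^j\tfrac h2Z,\qquad|y-Wy|\le|U| .$$

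Moreover $\|y\|^2=\frac{h^2}4\|Z\|^2+\frac13\|U\|^2$. We multiply (8) by $(-1)^j2\tau/h$. As $J$ is even, we obtain

$$\delta y^n_x+4\theta A(\cdot,t_n)y^n=\phi^n,\qquad B(t_n)y^n=b^n,\qquad\|\phi^n\|\le C(\|U^n\|+\|F^n\|+h\|y^n\|). \tag{10}$$

Let $Y_n^2=\sum_{\ell\le n}\tau\|y^\ell\|_*^2$ and $V_n^2=\sum_{\ell\le n}\tau\|\delta y^\ell\|_*^2$. Then $V_n\le2Y_n$ and

$$Y_n^2\le C\sum_{\ell\le n}\tau\mathcal D^\ell+R_n^2. \tag{11}$$

*Step 3: time differences of $y$.* We claim that

$$V_n\le C(R_n+\sqrt h\,Y_n). \tag{12}$$

First suppose that $A$ and $B$ in (10) are frozen at some time. Put $\hat\phi(z)=\sum_{\ell\le n}\phi^\ell z^\ell$, and define $\hat b$ in the same way. For $|z|<1$ the number $\sigma=4\theta/(1-z)$ has real part larger than $2\theta$. So the problem

$$(1-z)\hat y'+4\theta A\hat y=\hat\phi,\qquad B\hat y=\hat b$$

has a unique solution, which is analytic in $z$. Its Taylor coefficients obey the recursion (10). This recursion is uniquely solvable because $4\theta$ is not an eigenvalue, so the coefficients up to order $n$ are the $y^\ell$. Lemma 2 gives $\|(1-z)\hat y\|_*\le C(\|\hat\phi\|+|\hat b|)$. Parseval's identity on circles $|z|\uparrow1$ then gives

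$$\sum_{\ell\le n}\|\delta y^\ell\|_*^2\le C\sum_{\ell\le n}\big(\|\phi^\ell\|^2+|b^\ell|^2\big). \tag{13}$$

In general, take functions $\chi(t)$ whose squares sum to one, with supports of length at most $2\sqrt h$, bounded overlap and $|\chi'|\le C/\sqrt h$. Apply (13) to each sequence $\chi(t_\ell)y^\ell$, with $A$ and $B$ frozen at a point of the support.

Freezing adds terms $O(\sqrt h\,\|y^\ell\|_*)$ to the data. The commutators $(\delta\chi)y_x^{\ell-1}$ and $(\delta\chi)y^{\ell-1}$ are $O(\sqrt h\,\|y^{\ell-1}\|_*)$, because $|\delta\chi|\le Ch^{3/2}$ and $\|y_x\|\le C\|y\|/h$. Summing over the $\chi$ proves (12).

*Step 4: the coupling term.* By step 2,

$$\tfrac{h^2}4(Z,\Gamma Z)=(y,\Gamma y)+O\big(\|y\|(\|U\|+h\|y\|)\big).$$

Since $y^T\Gamma y=2y^TNAy$, equation (10) gives

$$2\theta(y,\Gamma y)=(y,N\phi)-(y,N\delta y_x).$$

The last term nearly telescopes. For $I^\ell=(y^\ell,N(\cdot,t_\ell)y^\ell_x)$ we have

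$$\delta I^\ell=(y^\ell,N\delta y^\ell_x)+(\delta y^\ell,Ny_x^{\ell-1})+O(h\|y^{\ell-1}\|^2).$$

We integrate the middle term by parts and use $N^T=-N$. It becomes

$$(y^\ell,N\delta y_x^\ell)-(\delta y^\ell,N\delta y^\ell_x)+O(\|\delta y^\ell\|_*\|y^{\ell-1}\|_*).$$

By (10), $\|\delta y_x\|\le C\|y\|+\|\phi\|$. We sum over $\ell$ and use (12) and $V_n\le 2Y_n$:

$$|\Sigma_n|\le C\tau|I^n|+CY_n(R_n+\sqrt h\,Y_n).$$

Finally $\tau\|y^n\|^2\le2Y_nV_n$, so that

$$\tau|I^n|\le C\sqrt\tau\,\|y^n\|\,\|U^n\|\le C(Y_nV_n)^{1/2}\|U^n\| .$$

With (12) we obtain, for every $\epsilon>0$,

$$|\Sigma_n|\le\epsilon\|U^n\|^2+(\epsilon+C_\epsilon\sqrt h)Y_n^2+C_\epsilon R_n^2 .$$

In view of (11), $\Sigma_n$ can be absorbed in (9) if first $\epsilon$ and then $\tau_0$ are chosen small. $\square$

### Convergence results

**Proposition 2 (convergence):** Let $\theta_0$ satisfy (7). There are $\tau_0,\epsilon_0,C>0$ with the following property. If $\theta_0h^2\le\tau\le\tau_0$, then (3) with $u^0_j=\bar u(x_j,0)$ has exactly one solution with $\max_{j,n}|u_j^n-\bar u(x_j,t_n)|\le\epsilon_0\sqrt\tau$. This solution satisfies

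$$|||u-\bar u|||\le C\tau .$$

*Proof:* From $|w_j|^2-|w_{j-1}|^2=2h\,Ww\cdot\partial_hw$ we get $\|w\|_\infty^2\le3|||w|||^2/\tau$. Therefore

$$\mu(w):=\|w\|_\infty+\Big(\sum_n\tau\|\partial_hw^n\|^2\Big)^{1/2}\le3\tau^{-1/2}|||w|||. \tag{14}$$

For $e=u-\bar u$ the scheme is equivalent to

$$e=e_1-\mathcal L^{-1}\mathcal N(e),\qquad e_1=-\mathcal L^{-1}(F_h,0),$$

where $\mathcal N$ collects the Taylor remainders of $\partial_hf$, $Wg$ and $\mathcal B$. By (4) and Proposition 1, $|||e_1|||\le C\tau$.

The flux part of $\mathcal N(e+w)-\mathcal N(e)$ is $\partial_h(Xw)$ with $X=\int_0^1f'(\bar u+e+\xi w)\,d\xi-A$. If $\beta=\|e\|_\infty+\|w\|_\infty$ is small, then

$$|X|\le C\beta,\qquad|\partial_hX|\le C(\beta+|\partial_he|+|\partial_hw|).$$

The other parts are bounded pointwise by $C\beta$ times the adjacent values of $|w|$. With (14) we get

$$\|\mathcal N(e+w)-\mathcal N(e)\|\le C\tau^{-1/2}\big(\mu(e)+\|w\|_\infty\big)|||w|||. \tag{15}$$

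We need $\mu(e_1)=o(\sqrt\tau)$, which is slightly more than (14) gives. Fix $\epsilon>0$ and a smooth cutoff $0\le\chi(t)\le1$ that vanishes near $t=0$ and equals one for $t\ge\epsilon$. For $i=1,2$ let $v_i$ solve

$$\partial_tv_i+\partial_x(Av_i)-g'(\bar u)v_i=\chi\psi_i,\qquad Bv_i=0,\qquad v_i(\cdot,0)=0 .$$

This linear problem has smooth coefficients and nonzero speeds. Its boundary conditions determine the ingoing waves, and its data vanish near $t=0$. It therefore has a smooth solution by the method of characteristics, see [9].

Now $\mathcal Lv_i=(\chi\psi_i+O_\epsilon(\tau),0)$. By (4) and Proposition 1,

$$|||e_1+\tau v_1+h^2v_2|||\le C\sqrt\epsilon\,\tau+C_\epsilon\tau^2 .$$

Hence $\mu(e_1)\le C\sqrt{\epsilon\tau}+C_\epsilon\tau$. As $\epsilon$ is arbitrary, $\mu(e_1)=o(\sqrt\tau)$ uniformly in $h$.

By (15), $|||\mathcal L^{-1}\mathcal N(e_1)|||=o(\tau)$. On the ball $|||e-e_1|||\le\epsilon\tau$, the map $\mathcal L^{-1}\mathcal N$ has Lipschitz constant $C\epsilon+o(1)$. For small $\epsilon$, Banach's theorem gives a solution $e$ with $|||e-e_1|||=o(\tau)$. It satisfies $|||e|||\le C\tau$ and $\mu(e)=o(\sqrt\tau)$.

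If $e+w$ is another solution with $\|e+w\|_\infty\le\epsilon_0\sqrt\tau$, then (15) gives $|||w|||\le(C\epsilon_0+o(1))|||w|||$. So $w=0$ if $\epsilon_0$ is small. $\square$

*Remark:* The norm $|||\cdot|||$ contains the pressures at the sinks, which determine the gap to the target in [7]. For $\tau=\theta_0h^2$ their error is $O(h^2)$. An error bound $\varepsilon$ then requires $O(\varepsilon^{-3/2})$ space-time grid points, compared with $\varepsilon^{-2}$ under the inverse CFL condition.

## 6 Divergence below the threshold

Now let $\tau=\theta h^2$ with fixed $\theta>0$. We assume that (5) has, at some time $t_*\in[0,T)$, an eigenvalue $\sigma_0$ with $\operatorname{Re}\sigma_0>2\theta$. We fix $b\in\mathbb R^d$ outside the range of the singular matrix $Q(\sigma_0,t_*)$, and write $A_*=A(\cdot,t_*)$ and $B_*=B(t_*)$.

**Lemma 3:** There are $\varrho\in(0,1)$, $\epsilon>0$ and $n_0$ with the following property. Let $\eta>0$, $n_1\ge n_0$ and $y^0=0$, and let $y^1,\dots,y^{n_1}\in H^1(0,1)$ satisfy

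$$\|\delta y^n_x+4\theta A_*y^n\|+|B_*y^n-n\eta b|\le\epsilon\big(\|y^n\|_{H^1}+n\eta\big). \tag{16}$$

Then $\|y^{n_1}\|_{H^1}>\epsilon\eta\varrho^{-n_1}$.

*Proof:* The point $z_0=1-4\theta/\sigma_0$ lies in the open unit disc. Choose $\varrho\in(|z_0|,1)$ such that $Q(4\theta/(1-z),t_*)$ is invertible for $|z|=\varrho$. Suppose that the conclusion fails.

Let $\phi^n$ and $\chi^n$ be the two residuals on the left of (16). Put $\hat y(z)=\sum_{n=1}^{n_1}y^nz^{n-1}$, and define $\hat\phi$ and $\hat\chi$ in the same way. Then

$$(1-z)\hat y'+4\theta A_*\hat y=\hat\phi-z^{n_1}y_x^{n_1},\qquad B_*\hat y=\eta\beta(z)b+\hat\chi,\qquad\beta(z)=\sum_{n=1}^{n_1}nz^{n-1}. \tag{17}$$

On $|z|=\varrho$ this problem has a uniformly bounded solution operator with values in $H^1$. For $X^2=\sum_n\varrho^{2n}\|y^n\|_{H^1}^2$, Parseval's identity gives $X\le C(\epsilon X+\eta)$. So $X\le C\eta$ if $\epsilon$ is small.

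Since $|z_0|<\varrho$, the Cauchy–Schwarz inequality and (16) now give

$$\|\hat\phi(z_0)\|+|\hat\chi(z_0)|+\|z_0^{n_1}y_x^{n_1}\|\le C\epsilon\eta .$$

Variation of constants in (17) at $z=z_0$ shows that $\beta(z_0)b$ has distance at most $C\epsilon$ from the range of $Q(\sigma_0,t_*)$. But $\beta(z_0)\to(1-z_0)^{-2}$ as $n_1\to\infty$. This is a contradiction for small $\epsilon$ and large $n_0$. $\square$

**Proposition 3 (divergence):** There is $\epsilon_1>0$ such that the following holds for all small $h$.

a) Let $\nu\ge1$ be fixed and $n_*=\lceil t_*/\tau\rceil$. Let $u$ solve (3) for $n>n_*$. Let $\tilde u$ solve (3) for $n>n_*$ with the node conditions $\mathcal B=(n-n_*)h^\nu b$, and let $\tilde u^{n_*}=u^{n_*}$. Then $u$ and $\tilde u$ cannot both stay within $\epsilon_1$ of $\bar u$ in the maximum norm during the next $\lceil C_\nu\log(1/h)\rceil$ steps.

b) Suppose that $t_*=0$ and that one can take $b=B_*\psi$, where $\psi=(\theta\psi_1+\psi_2)(\cdot,0)$. Then no solution of (3) with $u_j^0=\bar u(x_j,0)$ stays within $\epsilon_1$ of $\bar u$ during the first $\lceil C\log(1/h)\rceil$ steps.

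*Proof:* a) Count the steps from $n_*$, and suppose that both solutions stay close for $n_1=\lceil C_\nu\log(1/h)\rceil$ steps. By the mean value theorem, $w=\tilde u-u$ satisfies

$$\tau^{-1}W\delta w+\partial_h(\tilde Aw)=W(\tilde Cw),\qquad\tilde Bw=nh^\nu b .$$

Here $\tilde C$ is bounded, and $\tilde A-A_*$ and $\tilde B-B_*$ are $O(\epsilon_1+n_1\tau)$. Define $y^n$ as in step 2 above. Multiplication by $(-1)^j2\tau/h$ gives

$$\delta y_x+4\theta\,W(\tilde Ay)=O(h\|y\|_\infty).$$

Moreover $\|W(\tilde Ay)-A_*y\|\le C(\epsilon_1+o(1))\|y\|_{H^1}$. So (16) holds with $\eta=h^\nu$ if $\epsilon_1$ and $h$ are small. Lemma 3 yields

$$\epsilon h^\nu\varrho^{-n_1}<\|y^{n_1}\|_{H^1}\le C/h,$$

which is false if $C_\nu$ is large.

b) Put $\tilde u_j^n=\bar u(x_j,t_n)-t_nh^2\psi(x_j)$. By (4), $\tilde u$ satisfies the first equation of (3) up to $O(nh^4)$. In the node conditions it gives $\mathcal B=-n\theta h^4b+O(n^2h^6)$.

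We repeat the proof of a) with $w=u-\tilde u$ and $\eta=\theta h^4$. The additional residuals in (16) are $O(nh^5+n^2h^6)$. This is $o(n\eta)$ for $n\le C\log(1/h)$. $\square$

## 7 The exact threshold

Propositions 2 and 3 leave a gap only if $\omega_\infty>\omega$. We close it in two cases.

### 7.1 Example 1 - tree networks

**Proposition 4 (sharpness):** Suppose that the network is a tree and that the reciprocal pipe lengths are linearly independent over $\mathbb Q$. Then $\omega_\infty(t)\le\omega(t)$ for all $t$. Consequently, with

$$\theta^*=\tfrac12\sup_{t\in[0,T]}\omega(t),$$

Proposition 2 applies to every positive $\theta_0>\theta^*$, and Proposition 3 a) applies to every positive $\theta<\theta^*$.

*Proof:* Fix $t$. Let $\Pi[z]$ be the matrix $\Pi$ with the entries $E_k$ replaced by variables $z_k$, and let $P(z)=\det(I-\Pi[z]K)$.

*Step 1: a single node.* Let numbers $\gamma_k>0$ be given for the ends at a node. Suppose that the homogeneous linearized node conditions have no nonzero complex solution with

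$$|a_k^{out}|\le\gamma_k|a_k^{in}|\quad\text{for all }k. \tag{18}$$

We claim that there are $\pi_k>0$ for which $\sum_k\pi_k(|a_k^{out}|^2-\gamma_k^2|a_k^{in}|^2)$ is positive definite on the solutions.

Otherwise, by separation of convex sets, some nonzero positive semidefinite matrix has nonpositive trace against each of these quadratic forms. Factorizing it gives a nonzero solution satisfying (18) whose amplitudes are vectors in $\mathbb R^q$, where $q$ is the degree of the node. For $q\le2$ this is a complex solution, a contradiction.

For $q>2$ the node is a junction, so (2) holds. Let $n_k$ be the component of $a_k^{in}$ orthogonal to a line containing $a_*$. The corresponding component of $a_k^{out}$ is $-n_k$, and $\sum\alpha_kn_k=0$. There are two cases.

- If all $\gamma_k<1$, then $a_*\ne0$ by (18). We replace all $n_k$ by zero.
- If, say, $\gamma_1\ge1$, we replace $n_k$ by the number $|n_k|$ for $k\ne1$. We replace $n_1$ by $-\sum_{k\ne1}\alpha_k|n_k|/\alpha_1$, whose modulus is at least $|n_1|$.

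Both replacements preserve (2) and (18) and give a nonzero solution in $\mathbb R^2=\mathbb C$. This proves the claim.

*Step 2: cutting the tree.* Suppose that $P\ne0$ on the polydisc $|z_k|\le E_k(s)$. We show that $s\ge\omega_\infty$.

To cut a pipe means to replace the relations $a^{out}_{\bar k}=z_ka^{in}_k$ and $a_k^{out}=z_{\bar k}a^{in}_{\bar k}$ by $a_k^{out}=\zeta_ka_k^{in}$ and $a_{\bar k}^{out}=\zeta_{\bar k}a_{\bar k}^{in}$. The tree falls into two parts. By the determinant formula for updates of rank one and two, the determinants of the two parts and of the uncut tree are

$$P'(1-\zeta_kR'),\qquad P''(1-\zeta_{\bar k}R''),\qquad P'P''(1-z_kz_{\bar k}R'R''). \tag{19}$$

Here $P',R'$ depend only on the other variables of the first part, and $P'',R''$ only on those of the second. We have $P'P''\neq0$, as one sees by putting $z_k=z_{\bar k}=0$.

It follows that $E_kE_{\bar k}\max|R'|\max|R''|<1$. Choose $\gamma_k,\gamma_{\bar k}>0$ with

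$$\gamma_k\gamma_{\bar k}=E_kE_{\bar k},\qquad\gamma_k\max|R'|<1,\qquad\gamma_{\bar k}\max|R''|<1 .$$

Then both parts have nonzero determinant for $|\zeta_k|\le\gamma_k$ and $|\zeta_{\bar k}|\le\gamma_{\bar k}$. We continue until all pipes are cut. Every node then satisfies the hypothesis of step 1.

On a tree we can rescale the $\pi_k$ node by node so that $\pi_k\gamma_k^2=\pi_{\bar k}E_k^2$ at one end of each pipe. The same relation then holds at the other end. For $D_k^2=\pi_k$, the sum of the forms from step 1 is $|Da^{out}|^2-|D\,\Pi(s)Ka^{out}|^2$. It is positive definite, so $s\ge\omega_\infty$.

*Step 3: eigenvalues.* Let $s<\omega_\infty$. By step 2, the spectral radius of $\Pi[z]K$ is at least one somewhere on the polydisc $|z_k|\le E_k(s)$. The spectral radius is plurisubharmonic, so its maximum is attained on the torus $|z_k|=E_k(s)$. This maximum is continuous in $s$ and tends to zero as $s\to\infty$. It therefore equals one at some $s'\ge s$. After a common rotation of the $z_k$, there are phases $\varphi_k$ such that

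$$\Phi(\sigma)=P\big((e^{i\varphi_k}E_k(\sigma))_k\big)$$

vanishes at $\sigma=s'$. Note that $\Phi(\sigma)\to1$ as $\sigma\to+\infty$.

By (19), $P$ depends only on the products $z_kz_{\bar k}$. For a pipe of length $L$, the product $E_kE_{\bar k}$ is a constant times $e^{-2c\sigma/L}$. Kronecker's theorem therefore gives real numbers $\xi_\ell\to\infty$ with $P(E(\sigma+i\xi_\ell))\to\Phi(\sigma)$ locally uniformly.

The substitution $a_k=\tilde a_k-\frac{Lv_x}{4c^2\sigma}\tilde a_{\bar k}$ removes the coupling in (6) up to $O(1/|\sigma|)$. In a vertical strip, Gronwall's lemma then gives $a^{out}=(\Pi(\sigma)+O(1/|\sigma|))\,a^{in}$. So the large eigenvalues in the strip are the zeros of an analytic function $P(E(\sigma))+O(1/|\sigma|)$. By Hurwitz's theorem there are eigenvalues whose real parts tend to $s'$. Hence $\omega\ge s$, and $\omega\ge\omega_\infty$ follows.

For the last assertion, note that eigenvalues persist under small changes of $t$. So $t_*$ can be chosen smaller than $T$. $\square$

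### 7.2 Example 2 - single pipe

We prescribe the pressure at $x=0$ and the flux at $x=1$, as at the source and the sink in the first example of [7].

**Proposition 5 (single pipe):**

a) At every time,

$$\omega\ge\omega_\infty=\frac L{2c}\Big(\log\frac{1+M_1}{1-M_1}-M_1+M_0\Big).$$

This is positive if the gas flows from the source to the sink.

b) Let $\bar u$ be stationary with $m>0$, let $\tau=\theta h^2$ with fixed $\theta>0$, and let the initial data be exact. If $\theta>\omega/2$, the scheme converges with $|||u-\bar u|||\le Ch^2$. If $\theta<\omega/2$, then for small $h$ no discrete solution stays within a fixed distance $\epsilon_1$ of $\bar u$ for $\lceil C\log(1/h)\rceil$ steps.

c) If in addition $M_1<1/2$, then $\Delta t^*=\omega h^2/2$ satisfies (1).

*Proof:* a) Write $a_\pm$ for the amplitudes of the waves with speeds $(v\pm c)/L$. The boundary conditions are

$$a_+(0)=-a_-(0),\qquad a_-(1)=\frac{1+M_1}{1-M_1}a_+(1).$$

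So $\Pi(s)K$ is an antidiagonal $2\times2$ matrix. The smallest norm attainable by diagonal scaling is the geometric mean of the moduli of its two entries. The square of this mean is

$$\frac{1+M_1}{1-M_1}\,e^{-2cs/L-M_1+M_0},$$

which gives the formula. Proposition 4 gives $\omega\ge\omega_\infty$. For $M_1>0$ we have $\omega_\infty\ge L(M_0+M_1)/(2c)$.

b) Convergence follows from a) and Proposition 2. For divergence we check the hypothesis of Proposition 3 b).

The stationary equation is $v_x=L\kappa v^3/(c^2-v^2)$. Hence $v_x>0$ and $v_{xx}>0$. Since $f(\bar u)_x=g(\bar u)=(0,-\kappa mv)^T$, we have $\psi_1=0$ and $\psi_2=(0,\kappa mv_{xx}/12)^T$. With $By=(y_1(0),y_2(1))^T$, this gives $b=(0,b_2)^T$ with $b_2\ne0$.

At an eigenvalue, $Q$ annihilates $(0,1)^T$. Its range is therefore spanned by $Q(1,0)^T$, whose first component is one. So $b$ is not in the range.

c) The Courant number is $c\,\Delta t^*/\Delta x=c\,\omega/(2LJ)$, and the lower bound follows from a).

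For the upper bound, let $\sigma$ be an eigenvalue with $\beta=2c\operatorname{Re}\sigma/L>0$. By (6), the quotient $\Psi=a_+/a_-$ satisfies

$$\Psi'=-\frac{2c\sigma}L\Psi-\frac{v_x}{2c}(1+\Psi)^2,\qquad\Psi(0)=-1 .$$

Since $v_x>0$,

$$|\Psi|'\le-\beta|\Psi|+\frac{v_x}{2c}(1-|\Psi|)^2\quad\text{almost everywhere.}$$

Thus $|\Psi|\le1$, and $\Psi$ has no poles.

Put $X=1-e^{-\beta}$. Wherever $|\Psi|-e^{-\beta x}$ is positive, its derivative is at most $X^2v_x/(2c)$. Therefore

$$\frac{1-M_1}{1+M_1}=|\Psi(1)|\le1-X+\frac{M_1}2X^2,$$

that is, $X-M_1X^2/2\le2M_1/(1+M_1)$. The left side increases on $[0,1]$. At $X=2M_1$ it equals $2M_1(1-M_1^2)$, which exceeds the right side for $M_1<1/2$. So $X\le2M_1$ and $\beta\le-\log(1-2M_1)$. This is the upper bound in (1). $\square$

## 8 Conclusion

For smooth subsonic isothermal flow with non-vanishing flux, the inverse CFL condition of the implicit box scheme can be replaced by $\Delta t\ge\theta_0h^2$ on every network considered here. This allows second order accuracy without changing the scheme. A condition of this order is needed already for stationary flow through one pipe. For a single pipe, and for trees with rationally independent reciprocal lengths, the critical constant is half the supremum over time of the spectral abscissa of (5).

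For other networks we have proved only two bounds, with the constants $\frac12\sup_t\omega$ and $\frac12\sup_t\max\{\omega,\omega_\infty\}$. The borderline case $\theta=\theta^*$ and flows with shocks are not covered.

## Bibliography

[1] R. M. Beam, R. F. Warming and H. C. Yee. *Stability analysis of numerical boundary conditions and implicit difference approximations for hyperbolic equations*. J. Comput. Phys. 48, pp. 200-222, 1982.

[2] J.-M. Coron, G. Bastin and B. d'Andréa-Novel. *Dissipative boundary conditions for one-dimensional nonlinear hyperbolic systems*. SIAM J. Control Optim. 47, pp. 1460-1498, 2008.

[3] J. Doyle. *Analysis of feedback systems with structured uncertainties*. IEE Proc. D 129, pp. 242-250, 1982.

[4] E. Fokken, S. Göttlich and M. Herty. *Efficient simulation of coupled gas and power networks under uncertain demands*. arXiv:2108.00687.

[5] S. Göttlich, O. Kolb and K. Lux. *Chance-constrained optimal inflow control in hyperbolic supply systems with uncertain demand*. arXiv:2001.03591.

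[6] J. K. Hale and S. M. Verduyn Lunel. *Introduction to Functional Differential Equations*. Springer, 1993.

[7] O. Kolb, J. Lang and P. Bales. *Adaptive linearization for the optimal control problem of gas flow in pipeline networks*. Preprint 2553, Technische Universität Darmstadt.

[8] O. Kolb, J. Lang and P. Bales. *An implicit box scheme for subsonic compressible flow with dissipative source term*. Numer. Algorithms 53, pp. 293-307, 2010.

[9] T.-T. Li and W.-C. Yu. *Boundary Value Problems for Quasilinear Hyperbolic Systems*. Duke University Mathematics Series V, 1985.

[10] G. Strang. *Accurate partial difference methods II. Non-linear problems*. Numer. Math. 6, pp. 37-46, 1964.

[11] V. Thomée. *A stable difference scheme for the mixed boundary problem for a hyperbolic, first-order system in two dimensions*. J. Soc. Indust. Appl. Math. 10, pp. 229-245, 1962.

[12] L. N. Trefethen. *Stability of finite-difference models containing two boundaries or interfaces*. Math. Comp. 45, pp. 279-300, 1985.
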